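# Collision-Free Bearing-Only Formation Control under Disturbances of Unknown Bound: The Exact Region of Solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the initial configurations from which a leader-follower formation of single integrators can reach its target without collisions, using only bearing vectors, under every bounded measurable disturbance when no bound is known. The agents have aligned frames, a common clock and exact measurements, but no communication channel. The sensing graph is any directed graph in which each follower has a path to a leader. Among all causal laws satisfying a mild regularity condition, the problem is solvable near the target if and only if each strongly connected component of followers satisfies a rank condition. In that case, it is solvable from a given configuration if and only if that configuration is joined to the target by a collision-free path along which the rank condition holds. Sufficiency is proved by a law, designed for a neighborhood of the given configuration, with an exponential error bound that is independent of the disturbance and inputs that grow at most linearly with its size. For undirected graphs with connected followers, a single law serves any prescribed compact subset of the region and reaches the target in finite time. The results extend to leaders moving with an unknown common bounded velocity.

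## I. Introduction

A camera tells an agent the directions of its neighbors, but not their distances. Bearing-only formation control asks what a team can achieve with this information. Its foundations are bearing rigidity [2] and bearing localizability [3], which describe when directions determine positions. Collisions matter twice in this setting, since they damage the agents and also leave the bearings, and hence the control law, undefined.

Robust bearing-only control has been studied under several assumptions. The authors of [4] considered leaders with a constant velocity. Acyclic directed formations were stabilized in [5], and the work [6] allowed an unknown leader velocity under a non-collinearity assumption. For directed graphs with cycles, the works [7], [8] examined the bearing Laplacian, which governs a displacement-based law without disturbances. In the disturbance-free case, persistent excitation can replace rigidity [9].

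Nguyen, Vu, Pham and Trinh [1] proposed an adaptive variable-structure law that rejects disturbances of unknown bound on undirected rigid graphs, provided that no collision occurs. They exclude collisions when a Lyapunov function is initially small. That function contains the gap between the initial gains and a bound on the disturbance, so for fixed controller parameters the guarantee covers only disturbances up to a certain size. The work [10] obtained finite-time convergence for leaderless formations, assuming that the agents stay separated. Using bearing rates and a known bound on the leaders' acceleration, Song, Liu and Feng proved local practical tracking for Euler-Lagrange agents [11]. For planar double integrators on a class of undirected graphs, they obtained a global result that permits crossing singular configurations, again assuming that there are no collisions [12].

This paper asks when the no-collision assumption can be replaced by a guarantee that holds for all bounded disturbances at once. Call a configuration *componentwise localizable* if, in each strongly connected component of followers, the measured bearings determine the members' positions from those of the other agents. Call the connected component of the target, in the set of safe configurations with this property, its *chamber*. For single integrators with aligned frames, a common clock and exact bearings, and for the class of causal laws in Definition 2, the following results are proved.

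1. A law that is safe for all bounded measurable disturbances never meets a configuration that fails to be componentwise localizable. Hence no law succeeds from outside the chamber (Theorem 1). For many planar rigid graphs, this excludes even almost global results.
2. On any directed graph in which the followers have paths to leaders, each point of the chamber has a neighborhood from which some law succeeds. The error obeys an exponential bound that does not depend on the disturbance, and the input is at most linear in the disturbance's size (Theorem 2). Directed cycles and followers with a single neighbor are allowed.
3. If the graph is undirected and the followers are connected, one law succeeds from any prescribed compact subset of the chamber, and it converges in finite time (Theorem 3).

The obstruction is caused by ignorance of the bound, and it disappears when a bound is known (Remark 2).

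The constructions build on several earlier ideas. Raising a gain as an error approaches a prescribed boundary comes from [13] and from funnel control [14]; see [15] for networks and [16] for sliding modes. Signaling through the plant is classical in decentralized control [17], and signaling by robot motion was studied in [18]. Section V uses the potential function of [4] and the sliding variable of [1]. The new difficulty is that a disturbance of unknown size can forge or erase any signal. It is resolved in two layers. The first keeps the bearings inside prescribed cones however often its signals are corrupted. The second encodes information in the cones themselves, where it cannot be corrupted. These laws use knowledge of the graph and have large constants. Their purpose is to establish what is achievable.

Section II states the problem, and Section III proves the necessary condition. Sections IV and V treat directed and undirected graphs. Moving leaders, examples and conclusions follow in Sections VI–VIII.

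*Notations.* The Euclidean norm is $\|\cdot\|$, and $\angle(\mathbf a,\mathbf b)$ is the angle between unit vectors. For a unit vector $\mathbf g$, let $\mathbf P_{\mathbf g}=\mathbf I_d-\mathbf g\mathbf g^\top$. The first two coordinate vectors are $\mathbf e_1,\mathbf e_2$. The set $\mathrm{SGN}(x)$ is $\{x/|x|\}$ for $x\ne0$ and $[-1,1]$ for $x=0$. The letter $C$ denotes constants that depend on neither time nor the disturbance.

## II. Problem statement

### A. Bearing localizability on directed graphs

Consider $n$ agents in $\mathbb R^d$, $d\ge2$. The leaders are stationary until Section VI. The positions of the $f$ followers form the configuration $\mathbf p\in\mathbb R^{df}$. An arc $(i,j)$ of the sensing graph, also written $j\in\mathcal N_i$, means that follower $i$ measures

$$
\mathbf g_{ij}=\frac{\mathbf z_{ij}}{\|\mathbf z_{ij}\|},\qquad \mathbf z_{ij}=\mathbf p_j-\mathbf p_i .
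$$

The graph is *undirected* if arcs between followers occur in opposite pairs. A *component* is a strongly connected component of the subgraph induced by the followers. A set of followers is *closed* if its members sense only each other and leaders.

For a component $\mathcal S$, define a linear map on $\mathbb R^{d|\mathcal S|}$ by

$$
\mathbf R_{\mathcal S}(\mathbf p)\mathbf v=\big(\mathbf P_{\mathbf g_{ij}}(\mathbf v_j-\mathbf v_i)\big)_{i\in\mathcal S,\ j\in\mathcal N_i}. \tag{1}
$$

Here and below, a vector indexed by $\mathcal S$ is extended by zero to the other agents.

Fix an open *safe set* $\mathcal O\subset\mathbb R^{df}$ in which no two agents coincide, and a target $\mathbf p^*\in\mathcal O$. The basic choice is the set of all collision-free configurations. Smaller sets can express clearances, obstacles or range limits.

**Definition 1 (Chamber).** A configuration is *componentwise localizable* if $\mathbf R_{\mathcal S}(\mathbf p)$ is injective for every component $\mathcal S$. Let $\mathcal X$ be the open set of such configurations in $\mathcal O$. If $\mathbf p^*\in\mathcal X$, the *chamber* $\mathcal C$ is the connected component of $\mathcal X$ containing $\mathbf p^*$.

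For undirected graphs, the rank condition is the usual positive definiteness of the grounded bearing Laplacian [3].

A *reference path* is a Lipschitz map $\boldsymbol\pi:[0,\infty)\to\mathcal C$ with $\boldsymbol\pi(t)=\mathbf p^*$ for $t\ge1$. Since $\mathcal C$ is open and connected, a reference path starts at each of its points.

### B. Problem formulation

Each follower obeys

$$
\dot{\mathbf p}_i=\mathbf u_i+\mathbf d_i(t). \tag{2}
$$

**Assumption 1.** Throughout the paper:

(i) The agents have aligned frames, a common clock and exact bearing measurements.

(ii) Every follower has a directed path to a leader.

(iii) The disturbances are measurable, and $\beta=\sup_{i,t}\|\mathbf d_i(t)\|$ is finite but unknown.

An impossibility result needs a broad class of controllers. Write $\mathbf y_i=(\mathbf g_{ij})_{j\in\mathcal N_i}$.

**Definition 2 (Bearing-only law).** A *law* assigns to each follower $i$, time $t$ and Lipschitz history $\mathbf y_i|_{[0,t]}$ a set $\mathcal U_i(t,\mathbf y_i)\subset\mathbb R^d$ of permitted inputs. A history on $[0,T]$ is *admitted* if this set is nonempty for all $t\le T$. One regularity condition is imposed. If an admitted history is continued by the constant value $\mathbf y_i(T)$, then for some $\tau>0$ it is admitted on $[0,T+\tau]$, and $\mathcal U_i$ has a bounded measurable selection on $[T,T+\tau]$.

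Internal states computed from the history are included. Set values accommodate signum terms, and empty values accommodate barriers. In particular, the definition covers the bearing-only law of [1], funnel laws and sampled-data laws.

A *solution* for a closed set of followers is a locally Lipschitz motion of that set, on an interval starting at $0$, whose bearings are defined, whose histories are admitted, and which satisfies $\dot{\mathbf p}_i-\mathbf d_i\in\mathcal U_i$ almost everywhere.

**Definition 3 (Recovery).** A law *recovers* $\mathbf p^0$ if, for every bounded disturbance:

(i) a solution starts at $\mathbf p^0$, and every maximal solution of every closed set, started there, is defined on $[0,\infty)$;

(ii) every such solution of the whole formation stays in $\mathcal O$ and converges to $\mathbf p^*$.

Closed sets appear in (i) because they evolve autonomously. When their solutions are unique, it suffices to check the whole formation.

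**Problem 1.** Determine which configurations are recovered by some law.

**Problem 2.** Determine which compact sets of configurations are recovered by a single law.

The design may use the graph, the leaders' positions, $\mathcal O$, $\mathbf p^*$ and the set to be recovered. It may not use $\beta$.

## III. A necessary condition for all bearing-only laws

The disturbances in [1] are uniformly continuous. To cover that setting as well, say that a law has *finite gain* if each admitted history on $[0,T]$ has constants $\tau,\delta,U>0$ with the following property: during $[T,T+\tau]$, all permitted inputs have norm at most $U$ for as long as $\mathbf y_i$ has stayed within $\delta$ of $\mathbf y_i(T)$. The law of [1] has finite gain.

**Theorem 1.** Suppose that one of the following holds.

(a) A law recovers $\mathbf p^0$.

(b) All inter-agent distances exceed some $\rho>0$ on $\mathcal O$, and a law with finite gain meets the requirements of Definition 3 at $\mathbf p^0$ for all smooth, compactly supported disturbances.

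Then every undisturbed solution from $\mathbf p^0$ stays in $\mathcal X$. In particular, $\mathbf p^0\in\mathcal X$, and if $\mathbf p^*\in\mathcal X$, then $\mathbf p^0\in\mathcal C$.

*Proof.* Suppose that an undisturbed solution reaches $\mathbf q\notin\mathcal X$ at a time $T\ge0$. Then $\mathbf R_{\mathcal S}(\mathbf q)\mathbf v=\mathbf 0$ for some component $\mathcal S$ and some $\mathbf v\neq\mathbf 0$. Thus there are scalars $\lambda_{ij}$ with

$$
\mathbf v_j-\mathbf v_i=\lambda_{ij}\mathbf z_{ij}(\mathbf q),\qquad i\in\mathcal S,\ j\in\mathcal N_i .
$$

By Assumption 1(ii), some arc leaves $\mathcal S$. If all $\lambda_{ij}$ vanished, strong connectivity would give $\mathbf v=\mathbf 0$. After multiplying $\mathbf v$ by a nonzero scalar, we may therefore assume that $\min\lambda_{ij}=-1$.

Let $\bar{\mathcal S}$ be the closed set of followers reachable from $\mathcal S$. No member of $\bar{\mathcal S}\setminus\mathcal S$ senses a member of $\mathcal S$. For $i\in\mathcal S$ and $j\in\mathcal N_i$,

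$$
\mathbf z_{ij}(\mathbf q+\theta\mathbf v)=(1+\theta\lambda_{ij})\,\mathbf z_{ij}(\mathbf q). \tag{3}
$$

Hence all bearings measured in $\bar{\mathcal S}$ are constant for $0\le\theta<1$, and two neighbors coincide at $\theta=1$.

In case (a), continue the histories of $\bar{\mathcal S}$ by constants after $T$. Definition 2 provides $\tau>0$ and bounded permitted inputs $\mathbf u_i(t)$ on $[T,T+\tau]$. Set

$$
\mathbf d_i(t)=\mathbf v_i/\tau-\mathbf u_i(t),\qquad i\in\bar{\mathcal S},\ T\le t<T+\tau,
$$

and let the disturbance vanish otherwise. This disturbance is bounded. By (3), the motion $\mathbf q+(t-T)\mathbf v/\tau$ continues the solution of $\bar{\mathcal S}$. It ends in a collision at $T+\tau$, contradicting Definition 3(i).

In case (b), fix $\theta<1$ such that these two neighbors are less than $\rho/2$ apart in $\mathbf q+\theta\mathbf v$. Take finite-gain constants $\tau,\delta,U$ common to $\bar{\mathcal S}$. Apply the disturbance $\theta\chi(t)\mathbf v$, where $\chi\ge0$ is smooth, has integral one and is supported in $(T,T+\tau')$, with $\tau'\le\tau$. By hypothesis, the solution continues beyond $T+\tau'$.

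While the measurements in $\bar{\mathcal S}$ stay within $\delta$ of their values at $T$, each member of $\bar{\mathcal S}$ is within $U\tau'$ of its position in $\mathbf q+\theta\big(\int_T^t\chi\big)\mathbf v$. On this compact segment the bearings are constant and the sensed distances are positive. For small $\tau'$, the measurements therefore stay within $\delta/2$, and by continuity the estimate holds up to $T+\tau'$. If also $2U\tau'<\rho/2$, the formation leaves $\mathcal O$, a contradiction.

Finally, if $\mathbf p^*\in\mathcal X$, a solution that converges to $\mathbf p^*$ enters the open set $\mathcal C$. Since it stays in $\mathcal X$, it started in $\mathcal C$. ∎

**Remark 1.** If the followers form one component, the proof freezes every bearing in the network. Theorem 1 then also holds for centralized laws that receive all bearings. The theorem concerns guarantees for every solution, and makes no claim about randomized laws that may fail with small probability.

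## IV. Bearing-only formation control on directed graphs

This section proves the converse of Theorem 1. The main tool is a law that keeps the bearings of one component inside prescribed cones.

### A. Proposed control law

Fix a component $\mathcal S$ with $s$ members, a constant $L\ge1$, and a *stage* $[t_0,t_0+h]$ with $0<h\le1$. Each $i\in\mathcal S$ holds finitely many *cones*, which the other agents need not know. A cone consists of an arc $(i,j)$, a unit axis $\mathbf a(t)$ and a half-angle $\epsilon(t)$. Its angle, slack and inward normal are

$$
\phi=\angle(\mathbf g_{ij},\mathbf a),\qquad \sigma=\epsilon-\phi,\qquad \boldsymbol\nu=\frac{\mathbf P_{\mathbf g_{ij}}\mathbf a}{\sin\phi}.
$$

A cone is *tight* if $\phi\ge3\epsilon/4$. The law uses the normal only for tight cones, and it is undefined once a slack is nonpositive.

Set $c=1/(12L^3)$ and $M=16L^2/c$. Let $\mathcal W$ be a finite ordered subset of the closed unit ball of $\mathbb R^{ds}$ that comes within $c/2$ of every point of the ball. The *tokens* are the elements of $\mathcal W$ and one extra symbol $*$. Define

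$$
N_1=2s^2(|\mathcal W|+1),\qquad N_2=\lceil 24L^2N_1/c\rceil,\qquad N=N_1+N_2,
$$

$$
U_k=M^k,\qquad \Delta_k=4^{-k}h,\qquad \tau_k=\Delta_k/U_k . \tag{4}
$$

For each $k\ge1$, divide time from $t_0$ into *$k$-slots* of length $\tau_k$, and group them into *$k$-rounds* of $N$ slots. A $k$-slot is *active* for an arc if the bearings at its two ends differ in norm by at least $\Delta_k/(4L)$.

*Adaptation.* The *level* of follower $i$ at time $t$ is the largest $k\ge1$ such that, during $[t_0,t]$,

- one of its slacks has been at most $2^{-k}h$, or
- a $k$-slot has ended that is active for one of its arcs.

The level is zero if there is no such $k$. For a Lipschitz history with positive slacks, only finitely many $k$ qualify. Levels are thus nondecreasing, right-continuous step functions.

*Input.* A follower takes part in a $k$-round if its level is $k$ when the round starts. It drops out if its level changes or the stage ends. A participant follows the three rules below. All inputs not specified by these rules are zero.

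1. *Veto.* At the start of the round, follower $i$ forms a list of tokens. The list contains $*$ and every $\mathbf w\in\mathcal W$ for which one of its tight cones has $\boldsymbol\nu^\top(\mathbf w_j-\mathbf w_i)<c$.
2. *Signaling.* The first $N_1$ slots form $s$ sweeps. Each sweep assigns two consecutive slots to every pair of a sender $j\in\mathcal S$ and a token. If the token is on its list, $j$ *pulses*: it applies $U_k\mathbf e_1$ in the first slot and $U_k\mathbf e_2$ in the second. A follower $i$ with $j\in\mathcal N_i$ adds the token to its own list if either slot is active for $(i,j)$.
3. *Steering.* In the last $N_2$ slots, follower $i$ applies $U_k\mathbf w_i$, where $\mathbf w$ is the first element of $\mathcal W$ absent from its list, if there is one.

Each follower uses only its own bearings, and its input at level $k$ has norm at most $U_k$. Under a constant continuation, positive slacks stay positive for a while and the level stays finite. The regularity condition of Definition 2 therefore holds.

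### B. Stability analysis

A placement $\mathbf x\in\mathbb R^{ds}$ of $\mathcal S$ is *feasible* at time $t$ if, with the other agents at their actual positions, the bearings of $\mathcal S$ are defined and all slacks are positive.

**Lemma 1.** Suppose that the following hold on the stage.

(a) All axes and half-angles are $L$-Lipschitz, $h/L\le\epsilon\le1$, and all slacks at $t_0$ are at least $h/L$.

(b) At each time, every feasible $\mathbf x$ has all sensed distances in $[1/L,L]$, and lies within $Lh$ of a placement $\mathbf x'$ at which $\phi\le\epsilon/2$ for every cone.

(c) The disturbances in $\mathcal S$, and the velocities of the outside agents sensed by $\mathcal S$, have norm at most $B$.

Then the solution exists and is unique on the whole stage, all slacks remain positive, and $\|\mathbf u_i\|\le C(1+B)$, where $C$ depends only on $L$, $s$ and $\mathcal W$.

*Proof.* Let $k_0$ be the least integer with

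$$
2^{k_0}\ge 12L^2(s+1)N/c, \tag{5}
$$

and let $k$ be the least integer with $k\ge k_0$ and $U_{k-1}\ge B$. Then $U_k\le U_{k_0}+M^2B$.

It suffices to prove that no level exceeds $k$. Indeed, the inputs are constant between slot ends and level changes, so a solution with positive slacks has a unique local continuation. If the levels are at most $k$, there are finitely many such events, the slacks exceed $2^{-k-1}h$, and the sensed distances are at least $1/L$. The solution then reaches the end of the stage.

*Step 1: Rate bounds.* Let $m\in\{k-1,k\}$. While all inputs in $\mathcal S$ have norm at most $U_m$, all relevant speeds are at most $2U_m$. Since $\dot{\mathbf g}_{ij}=\mathbf P_{\mathbf g_{ij}}\dot{\mathbf z}_{ij}/\|\mathbf z_{ij}\|$,

$$
\|\dot{\mathbf g}_{ij}\|\le4LU_m,\qquad |\dot\sigma|\le 4LU_m+2L\le6LU_m . \tag{6}
$$

Over an $m'$-slot with $m'>m$, a bearing then changes by at most $4L\Delta_{m'}/M<\Delta_{m'}/(4L)$. Such a slot is not active.

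Suppose that a level exceeds $k$, for the first time at $T'$. Let $T\le T'$ be the first time a level is at least $k$. By the preceding paragraph, both events are caused by slacks. The initial slacks exceed $2^{-k}h$, so the smallest slack equals $2^{-k}h$ at $T$ and $2^{-k-1}h$ at $T'$. In particular, $T<T'$. The remaining steps concern $[T,T']$, where (6) holds with $m=k$.

*Step 2: Pulses at level $k$ are detected.* Let $j$ pulse in a $k$-round, and let $i\in\mathcal S$ sense $j$. During the pulse, $\|\mathbf u_i\|\le U_{k-1}$, because a follower at level $k$ applies zero input in another sender's slots.

At the start of the pulse, one vector $\mathbf e\in\{\mathbf e_1,\mathbf e_2\}$ satisfies $\|\mathbf P_{\mathbf g_{ij}}\mathbf e\|\ge1/\sqrt2$. Let $\mathbf g,\mathbf z$ and $\mathbf g^+,\mathbf z^+$ be the values of $\mathbf g_{ij},\mathbf z_{ij}$ at the start and end of the slot that uses $\mathbf e$. By (5) and (6),

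$$
\|\mathbf P_{\mathbf g}\mathbf e\|\ge 1/\sqrt2-8L\Delta_k\ge1/2 .
$$

Moreover, $\mathbf z^+-\mathbf z$ differs from $\Delta_k\mathbf e$ by at most $3U_{k-1}\tau_k=3\Delta_k/M$. Therefore

$$
\|\mathbf g^+-\mathbf g\|\ge\|\mathbf P_{\mathbf g}\mathbf g^+\|=\frac{\|\mathbf P_{\mathbf g}(\mathbf z^+-\mathbf z)\|}{\|\mathbf z^+\|}\ge\frac{\Delta_k}{L}\Big(\frac12-\frac3M\Big)\ge\frac{\Delta_k}{4L},
$$

and the slot is active for $(i,j)$.

Every participant pulses for the token $*$, and so raises its observers in $\mathcal S$ to level $k$. By strong connectivity, a $k$-round in which all of $\mathcal S$ takes part starts by time $T+sN\tau_k$, unless $T'$ comes first. Call this round and the later ones *full*.

*Step 3: A full round selects a common direction.* If a sender does not pulse in its assigned slots, all inputs in $\mathcal S$ vanish there, and the slots are inactive by Step 1. Together with Step 2, this shows that tokens are copied correctly. After $s$ sweeps, every list equals the union of the initial lists.

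Let $\mathbf x$ be the placement at the start of the round. Take $\mathbf x'$ from (b), and mark quantities at $\mathbf x'$ by a prime. For a tight cone,

$$
\boldsymbol\nu^\top\mathbf z_{ij}=0,\qquad \boldsymbol\nu^\top\mathbf a=\sin\phi\ge\sin(3\epsilon/4)\ge2\epsilon/3,\qquad \|\mathbf g'_{ij}-\mathbf a\|\le\epsilon/2 .
$$

Since $\mathbf x'$ is feasible,

$$
\boldsymbol\nu^\top(\mathbf z_{ij}'-\mathbf z_{ij})=\|\mathbf z'_{ij}\|\,\boldsymbol\nu^\top\mathbf g'_{ij}\ge\frac{\epsilon}{6L}\ge\frac{h}{6L^2}.
$$

Thus $\bar{\mathbf w}=(\mathbf x'-\mathbf x)/(Lh)$ lies in the unit ball and satisfies $\boldsymbol\nu^\top(\bar{\mathbf w}_j-\bar{\mathbf w}_i)\ge2c$ for every tight cone. An element of $\mathcal W$ within $c/2$ of $\bar{\mathbf w}$ is vetoed by nobody. All followers therefore steer along the same $\mathbf w$, and $\boldsymbol\nu^\top(\mathbf w_j-\mathbf w_i)\ge c$ at the start of the round for every cone that is tight then.

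*Step 4: A full round does not reduce a tight slack.* Consider a cone that is tight at the start of the round. During the round, $\mathbf g_{ij}$ changes by at most $4LN\Delta_k$ and $\mathbf a$ by at most $LN\Delta_k$. Hence $\mathbf P_{\mathbf g_{ij}}\mathbf a$ changes by at most $9LN\Delta_k$. Its initial norm is at least $2h/(3L)$. By (5), the normal stays defined and changes by at most $27L^2N4^{-k}\le c/4$. It follows that $\boldsymbol\nu^\top(\mathbf w_j-\mathbf w_i)\ge c/2$ throughout the round.

Differentiate $\cos\phi=\mathbf g_{ij}^\top\mathbf a$ and use $|\mathbf g_{ij}^\top\dot{\mathbf a}|\le L\sin\phi$. Almost everywhere during steering,

$$
\dot\sigma\ge\frac{\boldsymbol\nu^\top\dot{\mathbf z}_{ij}}{\|\mathbf z_{ij}\|}-2L\ge\frac{cU_k}{2L}-2LB-2L\ge\frac{cU_k}{4L}.
$$

The last inequality holds because $2LB+2L\le4LU_k/M=cU_k/(4L)$. Steering thus gains at least $N_2c\Delta_k/(4L)\ge6LN_1\Delta_k$. By (6), this covers the loss during signaling.

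*Step 5: Conclusion.* Put $\sigma_0=2^{-k}h-6LsN\Delta_k$. By (6) and Step 2, all slacks are at least $\sigma_0$ until the first full round starts. A cone that is not tight at the start of a full round ends it with slack at least $h/(4L)-6LN\Delta_k\ge2^{-k}h$. By Step 4 and induction, every full round starts with all slacks at least $\sigma_0$. At $T'$, every slack is therefore at least

$$
2^{-k}h-6L(s+1)N\Delta_k>2^{-k-1}h,
$$

by (5). This contradicts Step 1. ∎

The next lemma converts bounds on bearings into bounds on positions.

**Lemma 2.** For each compact $\mathcal Q\subset\mathcal X$, there are $\epsilon_0>0$ and $c_0\ge1$ with the following property. Let $\mathbf q\in\mathcal Q$, let $\mathcal S$ be a component, and let $\epsilon\le\epsilon_0$. Suppose that $\angle(\mathbf g_{ij}(\mathbf p),\mathbf g_{ij}(\mathbf q))\le\epsilon$ for all $i\in\mathcal S$, $j\in\mathcal N_i$, and that $\|\mathbf p_j-\mathbf q_j\|\le\epsilon$ for all outside agents sensed by $\mathcal S$. Then $\|\mathbf p_{\mathcal S}-\mathbf q_{\mathcal S}\|\le c_0\epsilon$.

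*Proof.* With $\boldsymbol\delta=\mathbf p-\mathbf q$,

$$
\|\mathbf P_{\mathbf g_{ij}(\mathbf q)}(\boldsymbol\delta_j-\boldsymbol\delta_i)\|=\|\mathbf P_{\mathbf g_{ij}(\mathbf q)}\mathbf z_{ij}(\mathbf p)\|\le\epsilon\big(\|\mathbf z_{ij}(\mathbf q)\|+\|\boldsymbol\delta_i\|+\|\boldsymbol\delta_j\|\big).
$$

For $\epsilon\le1$, this gives $\|\mathbf R_{\mathcal S}(\mathbf q)\boldsymbol\delta_{\mathcal S}\|\le C\epsilon(1+\|\boldsymbol\delta_{\mathcal S}\|)$. The smallest singular value of $\mathbf R_{\mathcal S}$ has a positive lower bound on $\mathcal Q$. For small $\epsilon$, the last term can be absorbed into the left side. ∎

**Theorem 2.** Let $\mathbf p^*\in\mathcal X$, let $\boldsymbol\pi$ be a reference path, and let $\varrho>0$. There is a law that recovers every configuration in a neighborhood of $\boldsymbol\pi(0)$ and satisfies, from that neighborhood and for every bounded disturbance,

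$$
\|\mathbf p(t)-\boldsymbol\pi(t)\|\le\varrho e^{-t},\qquad \|\mathbf u_i(t)\|\le C(1+\beta),\qquad t\ge0. \tag{7}
$$

*Proof.* Reduce $\varrho$ so that the closed $\varrho$-neighborhood of the path lies in $\mathcal C$. Apply Lemma 2 to the image of the path. Number the components $\mathcal S_1,\dots,\mathcal S_m$ so that each senses only itself, earlier components and leaders. Put $\eta_b=\eta^{m+1-b}$, where $\eta>0$ is small.

Use consecutive stages $\mu=1,2,\dots$ of length $h=1/\mu$, with levels computed afresh in each stage. On every arc $(i,j)$ with $i\in\mathcal S_b$, place one cone with axis $\mathbf g_{ij}(\boldsymbol\pi(t))$. During stage $\mu$, let its half-angle decrease linearly from $2\eta_b/\mu$ to $\eta_b/(\mu+1)$. Then

$$
\eta_bh/2\le\epsilon\le2\eta_bh .
$$

If the previous stage ended with positive slacks, the present one starts with slacks at least $\eta_bh$. The same holds for the first stage when $\mathbf p(0)$ is close enough to $\boldsymbol\pi(0)$.

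We prove by induction on $b$ that the solution of $\mathcal S_b$ exists for all time, has inputs at most $C(1+\beta)$, and satisfies

$$
\|\mathbf p_{\mathcal S_b}-\boldsymbol\pi_{\mathcal S_b}\|\le2c_0\eta_bh \tag{8}
$$

in every stage. By the induction hypothesis, each outside agent sensed by $\mathcal S_b$ has speed at most $C(1+\beta)$ and lies within $2c_0\eta\,\eta_bh$ of its reference position. For $b=1$, these agents are leaders.

If $c_0\eta\le1$ and $2\eta\le\epsilon_0$, Lemma 2 shows that every feasible placement satisfies (8). For small $\eta$, its sensed distances are therefore uniformly bounded above and away from zero. At the placement $\mathbf x'=\boldsymbol\pi_{\mathcal S_b}(t)$, only outside agents deviate from the reference. Its angles are at most $C'\eta\,\eta_bh$, where $C'$ does not depend on $\eta$. They are thus at most $\epsilon/2$ once $C'\eta\le1/4$.

Fix such an $\eta$. Conditions (a) and (b) of Lemma 1 then hold with a constant $L$ that is independent of $\mu$ and of the disturbance. Use this $L$ in the law. Applying Lemma 1 stage by stage completes the induction, because $\sum1/\mu=\infty$. The same induction applies within every closed set.

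Stage $\mu$ ends no later than $1+\ln\mu$, so $h\le e^{1-t}$ during that stage. By (8), $\|\mathbf p-\boldsymbol\pi\|\le2c_0m\eta e^{1-t}$. Choosing $\eta\le\varrho/(2ec_0m)$ at the outset gives (7), which implies safety and convergence. ∎

Theorems 1 and 2 together solve Problem 1 whenever the target can itself be recovered.

**Corollary 1.** Some law recovers a neighborhood of $\mathbf p^*$ if and only if $\mathbf p^*$ is componentwise localizable. In that case, a configuration is recovered by some law if and only if it lies in $\mathcal C$.

**Remark 2.** Suppose that $\mathbf p^*\in\mathcal X$ and that a bound $\beta\le\bar\beta$ is known. Any Lipschitz path in $\mathcal O$ from $\mathbf p^0$ to $\mathbf p^*$ can be traversed in open loop in a short time $\tau$, with error at most $\sqrt f\,\bar\beta\tau$. Theorem 2 with $\boldsymbol\pi\equiv\mathbf p^*$ then takes over. The solvable region is thus the whole connected component of $\mathbf p^*$ in $\mathcal O$. Its reduction to $\mathcal C$ is exactly the cost of not knowing a bound.

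**Remark 3.** The growth rate in $\beta$ in (7) is optimal. Under a constant disturbance of norm $\beta$, a follower stays bounded only if $\sup_t\|\mathbf u_i\|\ge\beta$.

## V. Finite-time formation control on undirected graphs

The law of Theorem 2 is designed for a neighborhood of one configuration. For undirected graphs with connected followers, this restriction can be removed and the convergence made finite-time. Throughout this section, the graph is undirected and $\mathbf p^*\in\mathcal X$.

### A. Proposed control law

Given a reference path and a constant $\varepsilon>0$, let

$$
\mathbf r_i=-\sum_{j\in\mathcal N_i}\big(\mathbf g_{ij}-\mathbf g_{ij}(\boldsymbol\pi(t))\big),
$$

$$
u_{im}\in-\Big[\gamma_i+\big(1-|r_{im}|/\varepsilon\big)^{-2}\Big]\mathrm{SGN}(r_{im}),\qquad m=1,\dots,d. \tag{9}
$$

The law is defined while $\|\mathbf r_i\|_\infty<\varepsilon$. The gain $\gamma_i$ starts at zero. It increases by one at the end of each unit interval $[\mu,\mu+1]$, $\mu=0,1,\dots$, on which $\mathbf r_i$ was not identically zero. This law satisfies Definition 2 and has finite gain.

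### B. Stability analysis

**Lemma 3.** For each compact $\mathcal Q\subset\mathcal C$, there is $\varepsilon>0$ such that, for every reference path in $\mathcal Q$, the law (9) recovers every configuration with $\|\mathbf r(0)\|_\infty\le\varepsilon/2$. Moreover, $\|\mathbf u_i\|\le C(1+\beta)$, where $C$ may depend on the path, and $\mathbf p(t)=\mathbf p^*$ outside at most $2f(\beta+1)+2$ unit intervals.

*Proof.* Let $D(\mathbf p)$ be the sum of the sensed distances, with each pair counted once. This function is convex, and $\mathbf r=\nabla D(\mathbf p)-\nabla D(\boldsymbol\pi)$. Its Hessian $\mathbf H$ satisfies

$$
\mathbf v^\top\mathbf H\mathbf v=\sum_{\{i,j\}}\frac{\|\mathbf P_{\mathbf g_{ij}}(\mathbf v_j-\mathbf v_i)\|^2}{\|\mathbf z_{ij}\|},
$$

so it is positive definite on $\mathcal X$. Choose $0<\rho\le1/2$ such that the closed $\rho$-neighborhood of $\mathcal Q$ lies in $\mathcal C$. Choose $\lambda>0$ with $\mathbf H\succeq\lambda\mathbf I$ there, and $\varepsilon$ with $\sqrt{df}\,\varepsilon<\lambda\rho$.

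*Confinement.* Convexity along the segment from $\boldsymbol\pi$ to $\mathbf p$ gives

$$
\mathbf r^\top(\mathbf p-\boldsymbol\pi)\ge\lambda\min\{\|\mathbf p-\boldsymbol\pi\|,\rho\}\,\|\mathbf p-\boldsymbol\pi\|.
$$

Hence, wherever the law is defined,

$$
\|\mathbf p-\boldsymbol\pi\|\le\|\mathbf r\|/\lambda<\rho. \tag{10}
$$

*Existence for all time.* Between integer times, the closed loop is a locally bounded differential inclusion with compact convex values. It is upper semicontinuous in $\mathbf p$ and measurable in $t$, so local solutions exist [19].

Along a solution, let $\varsigma_{im}\in\mathrm{SGN}(r_{im})$ be the value used in (9), and put

$$
\xi_{im}=(1-|r_{im}|/\varepsilon)^{-2}\varsigma_{im},\qquad W=\varepsilon\sum_{i,m}(1-|r_{im}|/\varepsilon)^{-1}.
$$

Since $\dot r_{im}=0$ almost everywhere on $\{r_{im}=0\}$, we have $\dot W=\boldsymbol\xi^\top\dot{\mathbf r}$ almost everywhere. Also $\dot{\mathbf r}=\mathbf H(\mathbf p)\dot{\mathbf p}-\mathbf H(\boldsymbol\pi)\dot{\boldsymbol\pi}$. With $\bar\gamma=\max_i\gamma_i$, (10) gives

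$$
\dot W\le-\lambda\|\boldsymbol\xi\|^2+C(1+\beta+\bar\gamma)\|\boldsymbol\xi\|.
$$

Define the nondecreasing function $A(t)=\max\{4,\,C(1+\beta+\bar\gamma(t))/\lambda\}$. If $W>\varepsilon df\sqrt A$, some coordinate has $r_{im}\neq0$ and $|\xi_{im}|>A$, so $\dot W<0$. Since $W(0)\le2\varepsilon df$, it follows that $W\le\varepsilon df\sqrt A$, and therefore

$$
(1-|r_{im}|/\varepsilon)^{-2}\le(df)^2A(t). \tag{11}
$$

As $\bar\gamma(t)\le t$, the bounds (10) and (11) show that every solution continues for all time and stays in $\mathcal C$.

*Convergence.* For $t\ge1$, use the function

$$
V=D(\mathbf p)-D(\mathbf p^*)-\nabla D(\mathbf p^*)^\top(\mathbf p-\mathbf p^*).
$$

It is nonnegative, vanishes only at $\mathbf p^*$, and has gradient $\mathbf r$. By convexity and (10),

$$
V\le\mathbf r^\top(\mathbf p-\mathbf p^*)\le\|\mathbf r\|^2/\lambda<\lambda\rho^2 .
$$

Call a unit interval with $\mu\ge1$ *weak* if some follower with $\gamma_i<\beta$ has $\mathbf r_i\not\equiv\mathbf 0$ on it. That follower then raises its gain, so there are at most $f(\beta+1)$ weak intervals. On any other unit interval with $\mu\ge1$, each follower has $\gamma_i\ge\beta$ or $\mathbf r_i\equiv\mathbf 0$. Hence

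$$
\dot V\le-\sum_i(\gamma_i+1-\beta)\|\mathbf r_i\|_1\le-\|\mathbf r\|\le-\sqrt{\lambda V}.
$$

On such an interval, $V$ reaches zero in time less than $2\rho\le1$ and remains zero until the interval ends.

Consequently, $\mathbf p\ne\mathbf p^*$ is possible only on $[0,2]$, on weak intervals and on their immediate successors. This proves the stated count. The same count bounds $\bar\gamma$, and (11) then gives the input bound. ∎

It remains for the followers to agree on a reference path. The pulses of Section IV cannot be trusted for this purpose, since a follower never knows whether its level dominates the disturbance. The cones, however, hold under every bounded disturbance, so they can carry messages.

**Theorem 3.** Suppose that the graph is undirected, the followers induce a connected subgraph, and $\mathbf p^*\in\mathcal X$. A compact set $\mathcal K$ is recovered by a single law if and only if $\mathcal K\subset\mathcal C$. In that case, the law can be chosen so that, for every $\mathbf p(0)\in\mathcal K$ and every bounded disturbance, $\|\mathbf u_i\|\le C(1+\beta)$ and $\mathbf p(t)=\mathbf p^*$ for all sufficiently large $t$.

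*Proof.* Necessity follows from Theorem 1. Let $\mathcal K\subset\mathcal C$. Cover $\mathcal K$ by finitely many closed balls in $\mathcal C$, and join their centers to $\mathbf p^*$ by polygonal paths in $\mathcal C$. The union $\mathcal Q$ is compact and contains a reference path from every point of $\mathcal K$. Take $\epsilon_0,c_0$ from Lemma 2 and $\varepsilon$ from Lemma 3.

Choose $\alpha>0$ such that

$$
2\alpha\le\epsilon_0,\qquad 3\alpha\le1,\qquad 2n\alpha\le\varepsilon/2,
$$

and such that the closed $2c_0\alpha$-neighborhood of $\mathcal K$ lies in $\mathcal C$. Next choose $\eta\in(0,\alpha)$ with the following property: at any $\mathbf q\in\mathcal K$, moving one follower by at most $\eta\max_{(i,j)}\|\mathbf z_{ij}(\mathbf q)\|$ turns no bearing by more than $\alpha/2$.

*Sending one bit.* Suppose that all bearings are within angle $\alpha$ of their values at time $0$. To pass a bit from follower $i$ to a neighboring follower $j$, all followers run the law of Section IV for one stage with $h=1$, using the following cones.

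- Every arc has a holding cone. Its axis is the bearing at time $0$, and its half-angle decreases linearly from $2\alpha$ to $\alpha$.
- The sender has one more cone on $(i,j)$. Its constant axis $\mathbf a$ makes angle $0$ with $\mathbf g_{ij}(0)$ if the bit is $0$, and angle $\eta$ if the bit is $1$. Its half-angle decreases linearly from $3\alpha$ to $\eta/2$.

All initial slacks are at least $\alpha$. By Lemma 2, every feasible placement lies within $2c_0\alpha$ of $\mathbf p(0)$, and hence in a fixed compact subset of $\mathcal C$. Obtain $\mathbf x'$ from $\mathbf p(0)$ by moving follower $i$ to $\mathbf p_j(0)-\|\mathbf z_{ij}(0)\|\mathbf a$. At $\mathbf x'$, the sender's extra cone has angle zero, and every holding cone has angle at most $\alpha/2$.

Lemma 1 therefore applies with $B=\beta$ and a constant $L$ that depends on neither $\mathbf p(0)\in\mathcal K$ nor the bit. At the end of the stage, all bearings are again within $\alpha$ of their initial values, and $\angle(\mathbf g_{ij},\mathbf a)<\eta/2$. Since $\mathbf g_{ji}=-\mathbf g_{ij}$, the receiver observes

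$$
\angle(\mathbf g_{ji},\mathbf g_{ji}(0))<\eta/2\ \text{ if the bit is }0,\qquad \angle(\mathbf g_{ji},\mathbf g_{ji}(0))>\eta/2\ \text{ if the bit is }1 .
$$

The bit is thus received correctly under every bounded disturbance.

*Agreeing on a path.* Partition the unit sphere into finitely many cells of angular diameter at most $\alpha$. The *pattern* of a configuration lists the cell containing each of its bearings. For each of the finitely many patterns that occur in $\mathcal K$, fix in advance a representative $\hat{\mathbf p}\in\mathcal K$ and a reference path in $\mathcal Q$ starting at $\hat{\mathbf p}$.

Each follower knows its own part of the pattern of $\mathbf p(0)$. A fixed finite schedule of one-bit stages along a spanning tree delivers the whole pattern to every follower. They all select the same path.

*Reaching the target.* At the end of the schedule, every bearing is within $2\alpha$ of its value at $\hat{\mathbf p}$. Thus $\|\mathbf r_i\|\le2n\alpha\le\varepsilon/2$. The followers switch to (9), with time counted from that instant, and Lemma 3 completes the proof. The input constant is uniform because only finitely many paths are used. ∎

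**Remark 4.** Suppose that the graph is undirected and that $\mathcal O$ enforces a positive clearance. Then Corollary 1 remains true when only finite-gain laws and bounded uniformly continuous disturbances are considered, as in [1]. Necessity is Theorem 1(b), and sufficiency is Lemma 3.

## VI. Application in formation tracking

Let the leaders share an unknown, bounded, measurable velocity $\mathbf v^*(t)$, and let the target and the safe set translate with them.

**Theorem 4.** In the frame of the leaders, Theorem 1(a), Theorem 2, Corollary 1 and Theorem 3 remain valid under their stated hypotheses. The laws are unchanged, and $\beta$ is replaced by $\sup_{i,t}\|\mathbf d_i(t)-\mathbf v^*(t)\|$.

*Proof.* Put $\tilde{\mathbf p}_i=\mathbf p_i-\int_0^t\mathbf v^*$. The bearings are unchanged, the leaders are stationary, and $\dot{\tilde{\mathbf p}}_i=\mathbf u_i+\mathbf d_i-\mathbf v^*$. The map $(\mathbf d_i)\mapsto(\mathbf d_i-\mathbf v^*)$ is a bijection of the set of bounded measurable disturbances. ∎

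## VII. Examples

In both examples, $d=2$ and $\mathcal O$ is the set of all collision-free configurations.

### A. Rigid formations with no almost global law

Let $\mathbf p^*\in\mathcal X$, and suppose that some follower is joined by arcs to exactly two other agents. When the three are collinear, moving this follower along their line gives a kernel vector of (1). The orientation of their triangle is therefore constant on $\mathcal C$. By Theorem 1, no configuration with the opposite orientation is recovered by any law, and these configurations form a nonempty open set. For one follower sensing two leaders, the solvable region is exactly the open half-plane, bounded by the line through the leaders, that contains the target.

The same argument applies to acyclic graphs in which every follower senses exactly two agents. Each follower is then a component by itself, so all $f$ triangles must start with their target orientations.

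### B. A directed cycle containing a follower with one neighbor

Place leaders at $\mathbf p_1=(0,0)$ and $\mathbf p_2=(2,0)$. Let $\mathbf p_3^*=(0,1)$, $\mathbf p_4^*=(1,2)$, $\mathbf p_5^*=(2,1)$, and

$$
\mathcal N_3=\{1,2,5\},\qquad \mathcal N_4=\{3\},\qquad \mathcal N_5=\{1,2,4\}.
$$

The cycle $3\to5\to4\to3$ makes the followers one component. For a kernel vector of (1), the arcs to the leaders force $\mathbf v_3=\mathbf v_5=\mathbf 0$. Then $\mathbf v_4$ is parallel to both $(1,1)$ and $(1,-1)$, so it also vanishes. Hence Theorem 2 applies, although follower 4 cannot see its own error along its line of sight and the follower block of the directed bearing Laplacian is singular.

Now delete the arc $(3,5)$. The underlying undirected framework is still localizable. However, follower 4 becomes a component with a single arc, so $\mathcal X$ is empty and no law recovers any configuration.

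## VIII. Conclusions

Collision-free bearing-only control of single integrators under disturbances of unknown bound has been characterized for the laws of Definition 2. The problem is solvable near the target exactly when the target is componentwise localizable, and the solvable region is then its chamber. On directed graphs, each point of the chamber is recovered with exponential convergence. On undirected graphs with connected followers, each compact subset is recovered by one law in finite time. No communication channel is needed, and the inputs grow at most linearly with the disturbance.

Several questions remain open. Problem 2 is not settled here for directed graphs, and it is not shown whether one communication-free law can serve an entire chamber. The constructions also rely on exact measurements and a common clock. Designs with moderate gains that tolerate noise and clock errors are needed before these guarantees can be used on vehicles.
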